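# The Expressive Power of Transformers with Rounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal models of transformers truncate every arithmetic result to $O(\log n)$ bits. Upper bounds use this as a cap on information, and constructions usually treat it as noise. We ask: *Can a transformer compute with the bits it discards, and can this replace a chain of thought?* We show that it can. The rounding errors of query-key products let an attention head of fixed width test a linear congruence in a growing number of variables. From such heads we build Fourier transforms of constant depth. As a result, one fixed log-precision decoder multiplies $n$-digit integers with no intermediate tokens, where earlier constructions need a scratchpad of at least linear length or a width that grows with $n$. Moreover, for every real algebraic number, a fixed decoder prints its digits at one digit per decoding step. The Hartmanis–Stearns conjecture, which says that no Turing machine prints an irrational algebraic number in real time, is therefore false for transformers.

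## 1 Introduction

Merrill and Sabharwal (2024) proved that a decoder-only transformer can simulate a Turing machine at one chain-of-thought token per step. Their transformers compute with truncated floats of logarithmic precision. The two halves of their paper treat truncation differently. The upper bounds depend on it, because it keeps numbers short. The simulation is analyzed as if arithmetic were exact. Neither half considers what the truncation itself computes.

Truncation does compute something: the part cut off from a product $JK$ is the residue of $JK$ modulo a power of two. Attention forms such a product for every pair of positions. We show that these residues are enough to eliminate the chain of thought for long arithmetic.

1. **Prior Work: Long Chains or Wide Models.** Amiri et al. (2025) multiply $n$-digit integers with $O(n\log n)$ scratchpad tokens. Baliga and Kim (2026) use $O(n)$ scratchpad symbols carrying $O(\log n)$-bit words. Feng et al. (2024) need no scratchpad but use width polynomial in $n$. For a fixed transformer with a finite vocabulary, the best published bound we know is $O(n(\log n)^{1-\delta})$ steps for a small $\delta>0$, obtained by simulating the Turing machine of OpenAI (2026).
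2. **Multiplication with No Intermediate Steps.** We give a fixed transformer that starts writing the product as soon as it has read the factors, and writes nothing else.
3. **Algebraic Numbers in Real Time.** Hartmanis and Stearns (1965) asked whether a multitape Turing machine can print an irrational algebraic number with bounded delay between digits. The conjectured answer is no. This is proved for finite automata and pushdown automata (Adamczewski and Bugeaud, 2007; Adamczewski et al., 2020). We show that for transformers the answer is yes.

### 1.1 Main Results: Power of Transformers with Truncated Arithmetic

Fix a base $b\ge2$. The transformers below have saturated attention, strict causal masking, projected pre-norm, and no positional encodings. Their weights do not depend on $n$ or on the precision $p$.

**Theorem 1** (Multiplication). *There are a transformer and a constant $c$ with the following property. Let $x,y$ have $n\ge2$ digits each, and let $p\ge c\log n$. On input $\mathrm{BOS}\,x\,\#\,y\,{=}$, the first $2n$ generated tokens are the digits of $xy$. All numbers are written least significant digit first.*

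**Theorem 2** (Algebraic numbers). *For every algebraic $\alpha\in(0,1)$ there are a transformer and a constant $c$ with the following property. For all $n\ge2$ and $p\ge c\log n$, the first $n$ tokens generated on input $\mathrm{BOS}$ are the first $n$ digits of $\alpha$.*

**Capabilities.** Multiplication lies in uniform $\mathsf{TC}^0$, so these results respect the known upper bounds. The difficulty is size. A fixed transformer holds only $O(n)$ numbers, while the usual constant-depth Fourier circuits have size $n^{1+\varepsilon}$. Theorem 2 also bears on the converse of the Turing machine simulation. Sequences that can be generated in linear time can be generated in real time (Fischer et al., 1970). So if the Hartmanis–Stearns conjecture holds, no Turing machine reproduces these decoders in linear time.

**Limitations.** The constructions depend on truncation, and in exact arithmetic the same weights fail. We do not prove that every exact-arithmetic transformer fails. We make no claim about softmax attention or trained models.

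**Sources of the Techniques.** Dooley et al. (2026) mention that rounding might let transformers do what real-valued ones cannot. Li et al. (2024) use the overflow behavior of constant-precision arithmetic in their constructions. Recovering the rounding error of a product goes back to Dekker (1971), and packing vectors into integers is Kronecker substitution. Our Fourier transform combines the reductions of Rader (1968) and Bluestein (1970) with the projection method for multidimensional transforms (Auslander et al., 1983). Harvey and van der Hoeven (2021) used a multidimensional Rader reduction for multiplication, and Harvey et al. (2017) used the same theorem on shifted primes that we use.

## 2 Preliminaries

### 2.1 Transformers

We use the decoders of Merrill and Sabharwal (2024). The vocabulary, depth and width are fixed, feedforward networks use ReLU, and decoding is greedy. Position $0$ holds BOS. As in their lower bounds, we assume:

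1. **Saturated Attention.** A head averages the values at the positions of highest score.
2. **Strict Causal Masking.** Position $i$ attends to positions $j<i$. At position $0$, heads return zero.
3. **Projected Pre-Norm.** A sublayer reads $\mathsf{layer\_norm}(\mathbf M\mathbf h)$, where $\mathbf h$ is the residual stream and $\mathbf M$ is a parameter. Layer-norm subtracts the mean and divides by the Euclidean norm.

**Transformer Precision.** A float is a number $\pm M2^e$ with an integer $0\le M<2^p$. Only exponents $|e|=O(p)$ will occur. Let $\mathrm{fl}$ denote truncation toward zero. In the style of Merrill and Sabharwal (2023), each product, quotient, square root and iterated sum is computed exactly and then truncated. Thus an attention score is
$$\mathrm{fl}\Big(\sum_a \mathrm{fl}(q_ak_a)\Big),$$
and each of $t$ tied positions has weight $\mathrm{fl}(1/t)$. The head dimension is a power of four, so the usual scaling of scores is exact. Weights are fixed rationals, truncated when used.

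We write $u=2^{1-p}$. The floats in $[2^a,2^{a+1})$ are exactly the multiples of $2^au$ in that interval.

### 2.2 Models of Computation

**Word Programs.** We program in a small language resembling RASP (Weiss et al., 2021). A *word program* is a fixed list of instructions, executed at every position on registers that hold natural numbers.

1. A **local** instruction computes a constant, the indicator of a token, $x+y$, $\max(x-y,0)$, $xy$, $\lfloor x/\max(y,1)\rfloor$, or the largest power of two not exceeding $\max(x,1)$.
2. A **sum** instruction computes, at position $i$,
$$\sum_{0<j<i}v_j\cdot\mathbb 1[\kappa_j=\kappa'_i]\cdot\mathbb 1[J_jK_i\bmod W_j<V_j]\cdot\mathbb 1[J'_jK'_i\bmod W_j<V_j].$$
The program must ensure that $V_j\le W_j$ are powers of two and that $2J_j,2J'_j<V_j$.

We call $\kappa,\kappa'$ *labels* and the last two factors *residue tests*. Setting $J=J'=0$ and $V=W=1$ disables the tests. A label can encode a tuple by polynomial pairing. A sum over a label that occurs once is a lookup. By induction over the instructions, all registers have $O(\log n)$ bits on sequences of length $n$.

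**Flat Procedures.** A *flat procedure* at scale $T$ has $O(1)$ rounds, each with $O(T)$ processors. A processor knows $T$ and its own index. It executes $O(1)$ local instructions and $O(1)$ sums over the processors of earlier rounds. It may also total a register over the lower-indexed processors of its own round. A composition of $O(1)$ flat procedures is flat.

**Uniform Tables.** A family of arrays indexed by $m$ is a *uniform table* if its length and entries are at most $m^{O(1)}$ and it is computable from $1^m$ in DLOGTIME-uniform $\mathsf{TC}^0$. This class is closed under composition and under searches and sums over $m^{O(1)}$ terms. It contains iterated multiplication and division (Hesse et al., 2002). Hence it contains primality, modular powers, modular inverses and discrete logarithms for numbers up to $m^{O(1)}$.

## 3 Computing with Rounding Errors

### 3.1 Introducing the Residue Head

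Our building block is the following identity.

**Lemma 1** (Rounding error is a residue). *Let $J,K,W$ be natural numbers, where $W$ is a power of two, $2J<W$, and $K,W\le1/(4u)$. For the floats $q=1+Ku$ and $k=(W+J)u$,*
$$\mathrm{fl}(qk)=qk-u^2\,(JK\bmod W).$$

*Proof.* Since $1\le q\le5/4$ and $W\le W+J<3W/2$, the product lies in $[uW,2uW)$. The floats there are the multiples of $u^2W$. Now
$$qk=u(W+J)+u^2WK+u^2JK.$$
The first two terms are such multiples, because $W$ divides $1/u$. Truncation therefore removes $u^2(JK\bmod W)$. ∎

A *residue head* uses the query $(q,q,q,q)$ and the key
$$\big((W+J)u,\ -Wu,\ -(V+J)u,\ Vu\big).$$
In exact arithmetic the score would be zero. With truncation, the second and fourth products are still exact, and Lemma 1 gives the score
$$-u^2\big((JK\bmod W)-(JK\bmod V)\big)=-u^2\,V\left\lfloor\frac{JK\bmod W}{V}\right\rfloor.\tag{1}$$
This is zero when $JK\bmod W<V$ and negative otherwise. So the positions that pass a residue test tie exactly. Appendix A supplies the remaining instructions and proves the following.

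**Proposition 1.** *For every word program there are a transformer and a constant $c$ with the following property. On sequences of length at most $n$, where $n\ge2$, and at any precision $p\ge c\log n$, the final residual stream holds $xu$ for each register $x$.*

The output layer can thus emit a token named by one-hot registers.

To run flat procedures under causal masking, give each position its *offset* from a marker token. For $T$ a power of two, *block $T$* consists of the positions with offset in $[T,2T)$. Appendix B proves the next lemma.

**Lemma 2** (Scheduling and tables).

*(a) For each flat procedure, one word program runs it at scale $T$ on block $T$, simultaneously for all sufficiently large $T$. The procedure can look up tokens before its block, and positions after the block can look up its results.*

*(b) For each uniform table there is an integer $c$ such that a flat procedure computes the table for $m=\lfloor T^{1/c}\rfloor$.*

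### 3.2 Summing over Hyperplanes

A single residue test can check a congruence in many variables.

**Lemma 3** (Hyperplane test). *Let $\mu\ge2$ and $1\le D\le\mu$. There are powers of two $V\le W$ and maps $J,K:\{0,\dots,\mu-1\}^D\to\mathbb N$, all bounded by $\mu^{O(D)}$, such that $2J(x)<V$ and*
$$J(x)K(y)\bmod W<V\iff\langle x,y\rangle\equiv0\pmod\mu.$$

*Proof.* Let $B=\mu^6$. Let $W$ be the least power of two that is at least $\mu^3B^D$, and let $V$ be the power of two in $(W/(2\mu),W/\mu]$. Put
$$J=\sum_{a=0}^{D-1}x_aB^a,\qquad\theta=\frac1\mu\sum_{a=0}^{D-1}y_aB^{-a},\qquad K=\lceil\theta W\rceil.$$
Then $2J<2B^D<V$.

Expand $J\theta$ into terms $x_ay_{a'}B^{a-a'}/\mu$. The terms with $a>a'$ are integers. Those with $a=a'$ total $\langle x,y\rangle/\mu$. Those with $a<a'$ total at most $D^2\mu/B\le\mu^{-3}$. Replacing $\theta$ by $K/W$ adds at most $J/W\le\mu^{-3}$. Therefore
$$\frac{JK\bmod W}{W}=\frac{\langle x,y\rangle\bmod\mu}{\mu}+\rho,\qquad 0\le\rho\le\frac2{\mu^3}\le\frac1{2\mu}.$$
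The right side is below $V/W$ exactly when its first term is zero. ∎

## 4 Fourier Transforms in Constant Depth

We now factor Fourier transforms into maps that attention can apply.

**Definition 1.** A *step* is a linear map over a prime field, of one of two kinds.

1. A **sparse step** is given by a list of matrix entries. Its size is the total number of inputs, outputs and entries.
2. In a **hyperplane step**, every input carries a label and vectors $x,x'\in\mathbb Z_\mu^D$, and every output carries a label and vectors $y,y'\in\mathbb Z_\mu^D$. An output is the sum of the inputs with the same label that satisfy $\langle x,y\rangle=\langle x',y'\rangle=0$. We require $D\le\mu$ and $\mu^D\le m^{O(1)}$. The size is the number of inputs and outputs.

The transpose of a step is a step of the same size. An affine condition $\langle x,y\rangle=s$ costs one more coordinate. Labels let several hyperplane steps with a common $\mu$ run side by side as one.

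Let $m$ be large and $\ell=\log m$. Packing digits into words will shorten a number by a factor $\Theta(\ell)$, so we can afford steps that are $O(\ell)$ times larger than the transform length. Unfortunately, a length-$N$ Fourier matrix has $N$ distinct entries, and a hyperplane sum handles only one of them at a time. We choose $N$ so that the matrix factors through one with far fewer distinct entries.

**Lemma 4** (Choice of length). *There is an integer $C$ such that, for all large $m$, there are an integer $\lambda$ and distinct primes $r_1,\dots,r_D$ with $(r_a-1)\mid\lambda$ and*
$$\log\lambda=O(\log\ell\,\log\log\ell),\qquad m\le r_1\cdots r_D\le m^2,\qquad\lambda^D\le m^C,\qquad D<\lambda.$$
*They form a uniform table.*

The proof is in Appendix C. Let $E$ be the product of $\lambda$, the primes $r_a$, and the least power of two that is at least $m$. Thus $m\le E\le m^{O(1)}$.

Linnik's theorem (1944) says that every reduced residue class modulo $k$ contains a prime of size $k^{O(1)}$. For $0\le a<m$, let $P_a$ be the least prime congruent to $1+aE$ modulo $E^2$. These primes are distinct and lie in $(m,m^{O(1)}]$. Each field $\mathbb F=\mathbb F_{P_a}$ has roots of unity of every order dividing $E$. We work in any one of these fields, and write $\mathrm{DFT}_e=(\omega^{jk})_{0\le j,k<e}$ for a root $\omega$ of order $e$.

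### 4.1 Short Transforms

**Lemma 5.** *If $e\mid E$ and $e\le4(\lambda+1)$, then $\mathrm{DFT}_e$ is a product of $O(1)$ steps of size at most $e\,\ell^{2/3}$. The sequence of step kinds and the modulus $\mu$ do not depend on $e$.*

*Proof.* Since $jk=\binom{j+k}2-\binom j2-\binom k2$, it suffices, up to two diagonal matrices, to apply the matrix with entries $h(j+k)$, where $h(z)=\omega^{\binom z2}$.

Let $Q$ be the power of two in $[\ell^{1/4},2\ell^{1/4})$, and put $\mu=2Q$ and $d=\lfloor\log_Qe\rfloor+1$. Regard the base-$Q$ digits of $j$ and $k$ as vectors $\mathbf j,\mathbf k\in\mathbb Z_\mu^d$. Their sum does not wrap around in any coordinate. So $h(j+k)=f(\mathbf j+\mathbf k)$, where $f(z)=h(\sum_az_aQ^a)$. With $\xi$ a root of order $\mu$, Fourier inversion gives
$$f(\mathbf j+\mathbf k)=\sum_y\hat f(y)\,\xi^{\langle\mathbf j,y\rangle}\xi^{\langle\mathbf k,y\rangle},\qquad\hat f(y)=\mu^{-d}\sum_zf(z)\,\xi^{-\langle z,y\rangle}.$$
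Our matrix is therefore a submatrix of $\Phi\,\mathrm{diag}(\hat f)\,\Phi$, where $\Phi=(\xi^{\langle x,y\rangle})_{x,y}$.

We apply $\Phi$ in two steps. A hyperplane step sums the input over $\{x:\langle x,y\rangle=s\}$ for every $y$ and every $s\in\mathbb Z_\mu$. A sparse step combines these sums with weights $\xi^s$.

All sizes are $O(\mu^{d+1})$, and $\mu^{d+1}\le2^{d+1}Q^2e$. By Lemma 4, $d=O(\log\log\ell)$. So the sizes are at most $e\,\ell^{1/2}(\log\ell)^{O(1)}\le e\,\ell^{2/3}$, and the constraints of Definition 1 hold. ∎

### 4.2 Long Transforms

For $e$ near $m$, the factor $2^d$ above would be far too large. We avoid it by using the multiplicative structure of $\mathbb Z_N$.

**Lemma 6.** *If $N=r_1\cdots r_d$ with $d\le D$, then $\mathrm{DFT}_N$ is a product of $O(1)$ steps of size $O(N\ell)$.*

*Proof.* *Factorization.* Let $\zeta\in\mathbb F$ have order $\lambda$. For a prime $r\mid N$ with primitive root $g$, consider $r$ functions $\mathbb Z_r\to\mathbb F$: the constant $1$, and for $0\le t<r-1$ the character
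$$\chi_t(0)=0,\qquad\chi_t(g^s)=\zeta^{st\lambda/(r-1)}.$$
Each is multiplicative. By orthogonality of characters, every $f:\mathbb Z_r\to\mathbb F$ expands as
$$f=f(0)\cdot1+\sum_t\Big(\frac1{r-1}\sum_{z\ne0}\big(f(z)-f(0)\big)\chi_t(z)^{-1}\Big)\chi_t.$$

Let $X$ be the set of the $N$ products $\psi=\prod_a\psi_a$, with one such function for each prime $r_a$. Write $\omega=\prod_a\omega_a$, where $\omega_a$ has order $r_a$. Expanding each function $z\mapsto\omega_a^z$ and multiplying gives $\omega^z=\sum_{\psi\in X}c_\psi\psi(z)$. Substituting $z=jk$ yields
$$\mathrm{DFT}_N=\Psi^\top\,\mathrm{diag}(c)\,\Psi,\qquad\Psi=(\psi(j))_{\psi,j}.$$
Steps can be transposed, so it suffices to factor $\Psi$.

*The entries of $\Psi$.* For an index $j$, let $x'_a$ indicate whether $r_a\mid j$. Let $x_a$ be the discrete logarithm of $j$ modulo $r_a$, or $0$ if $r_a\mid j$. For a function $\psi$, put $(y_a,y'_a)=(t\lambda/(r_a-1),1)$ if $\psi_a=\chi_t$, and $(y_a,y'_a)=(0,0)$ if $\psi_a=1$. Since $d<\lambda$,
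$$\psi(j)=\zeta^{\langle x,y\rangle}\cdot\mathbb 1[\langle x',y'\rangle\equiv0\ (\mathrm{mod}\ \lambda)].$$

*Sharing sums between rows.* Let $e\mid\lambda$ be the additive order of $y$ in $\mathbb Z_\lambda^d$. For $k$ coprime to $e$, the pair $(ky,y')$ describes a member of $X$, which we call $\psi^k$. This partitions $X$ into classes, and the class of $\psi$ has $\varphi(e)$ members. Choose the least member $\psi$ of each class.

Since $ey=0$, the value $\langle x,y\rangle$ is always a multiple of $\lambda/e$. On input $v$, one hyperplane step with $\mu=\lambda$ computes
$$A(\psi,s)=\sum_jv_j\cdot\mathbb 1[\langle x,y\rangle\equiv s\lambda/e]\cdot\mathbb 1[\langle x',y'\rangle\equiv0]$$
for all chosen $\psi$ and all $s\in\mathbb Z_e$. Lemma 4 gives the constraints of Definition 1. Then
$$(\Psi v)(\psi^k)=\sum_{s\in\mathbb Z_e}(\zeta^{\lambda/e})^{ks}A(\psi,s).$$
So one transform of length $e$ yields all the rows in a class. We run these transforms side by side using Lemma 5, and select the required outputs with a sparse step.

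*Size.* If $e$ has $t$ distinct prime factors, then $e/\varphi(e)\le\prod_{i=2}^{t+1}\frac i{i-1}=t+1=O(\log\lambda)$. The lengths $e$ therefore total $O(N\log\lambda)$. Every step has size $O(N\ell^{2/3}\log\lambda)=O(N\ell)$. ∎

Every object in Lemmas 3, 5 and 6 is defined by a fixed number of nested searches, sums, products and divisions over ranges of size $m^{O(1)}$. This includes numbering the inputs, outputs and entries of each step consecutively, which takes prefix sums. Hence all these steps, for all permitted lengths and all the primes $P_a$, form one uniform table.

## 5 Arithmetic Without Chain of Thought

### 5.1 Multiplying Integers

**Proposition 2.** *Flat procedures compute the sum, the nonnegative difference, and the product of two integers with $O(T)$ base-$b$ digits, stored one digit per processor.*

*Proof.* *Addition.* Add digitwise, and mark the places whose sum is not $b-1$. A place receives a carry exactly when the nearest lower marked place has sum at least $b$. A prefix total numbers the marked places, and a lookup finds that place. Subtraction follows by taking complements.

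*Packing.* Let $b^\beta$ be the largest power of $b$ not exceeding $m$. Add to the table of Section 4 the powers $b^0,\dots,b^\beta$ and all inverses modulo the primes $P_a$. Compute the table by Lemma 2(b), with $m=\lfloor T^{1/c}\rfloor$. The table is defined from $m$ and $b$ alone, so $c$ is fixed before the constants below.

Weight digit $i$ by $b^{i\bmod\beta}$ and sum by the label $\lfloor i/\beta\rfloor$. Each factor becomes a polynomial with $S=O(T/\ell)$ coefficients below $m$.

*Choosing axes.* Call $H=\lceil N/2\rceil$ the *capacity* of a length $N$. Start with $R=S$, and replace $R$ by $\lceil R/H\rceil$ whenever a length is chosen.

1. Choose $r_1\cdots r_D$ for as long as its capacity is at most $R$. This happens $O(1)$ times.
2. Choose the longest prefix product $r_1\cdots r_d$, possibly $1$, whose capacity is at most $R$. Afterward $R\le r_{d+1}\le\lambda+1$.
3. Choose the least power of two whose capacity is at least $R$. It is at most $4(\lambda+1)$.

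Each choice wastes at most a constant factor. So the chosen lengths $N_1,\dots,N_h$ satisfy $h=O(1)$, $\prod_iH_i\ge S$ and $\prod_iN_i=O(S)$.

Write the coefficient indices in the mixed radix $(H_1,\dots,H_h)$. This gives two polynomials in $h$ variables whose product has degree below $N_i$ in variable $i$. The product is thus a cyclic convolution on $\prod_i\mathbb Z_{N_i}$.

*Convolution.* The coefficients of the product are at most $Sm^2$, so their residues modulo $O(1)$ of the primes $P_a$ determine them. Chinese remaindering is then a local computation with table lookups. For each of these primes, transform both factors along every axis, multiply pointwise, and transform back. An inverse transform is a forward transform followed by index reversal and scaling.

By Lemmas 5 and 6, one axis takes $O(1)$ steps, and the parallel copies of each step have total size $O(S\ell)=O(T)$. Assign one processor to each input, output and listed entry. It finds its copy and its role by division, and looks up its data in the table. We include the copy number in all labels. A sparse step is then a lookup, a product and a sum. A hyperplane step is one sum with two residue tests, by Lemma 3. Reduction modulo $P_a$ is local.

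*Unpacking.* A sum by label collects the coefficients of the univariate product. Each has $O(\beta)$ digits, and consecutive coefficients are shifted by $\beta$ digits. Group them by index modulo a large enough constant, so that the coefficients in a group do not overlap. Extracting their digits writes the integer product as a sum of $O(1)$ integers with $O(T)$ digits, which we add. ∎

*Proof of Theorem 1.* Measure offsets from the token $=$, so that offset $i$ must output digit $i$ of $xy$, counting from $0$. Sum instructions provide the offsets, and they label each input digit with its operand and its index.

Block $T$ looks up the lowest $4T$ digits of $x$ and of $y$. Missing digits give empty sums and so read as zero. By Proposition 2 and Lemma 2(a), the block computes the lowest $4T$ digits of $xy$ whenever $T$ is at least some constant power of two $T_0$. Each offset $i\in[2T,4T)$ looks up digit $i$ in block $T$ and outputs it. An offset $i<2T_0$ needs only $O(1)$ input digits, so it looks them up and multiplies locally. Proposition 1 turns this word program into a transformer. ∎

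The program never uses the digits it has printed. If a candidate product is supplied in the input, each position can compare its token with the prediction of the previous position. Sum instructions then count the mismatches and check the format.

**Corollary 1.** *A fixed log-precision transformer recognizes $\{x\#y{=}z:|z|=2|x|=2|y|,\ xy=z\}$ with no intermediate steps.*

### 5.2 Printing Algebraic Numbers

In Theorem 2 the printed digits do matter. Each block reads them and extends them by a division-free Newton iteration.

*Proof of Theorem 2.* A rational number has eventually periodic digits, which are a local function of the position. So let $\alpha$ have minimal polynomial $f$ of degree $d\ge2$.

Choose $g\in\mathbb Q[z]$ with $gf'\equiv1\pmod f$, and put $F(z)=z-f(z)g(z)$. Then $F(\alpha)=\alpha$ and $F'(\alpha)=0$. Fix $k$ with $s=2^k>4d$, and let $G\in\mathbb Q[z]$ be the $k$-fold iterate of $F$. The polynomial $G-\alpha$ vanishes to order at least $s$ at $\alpha$, so
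$$|G(z)-\alpha|=O(|z-\alpha|^s)\qquad\text{for }z\in[0,1].$$

Measure offsets from BOS. Position $i\ge1$ holds the $i$-th printed digit, and position $i$ must output digit $i+1$. Suppose that the first $T-1$ printed digits are correct. Block $T$ looks them up and obtains a number $z$ with $|z-\alpha|\le b^{1-T}$.

Truncate the coefficients of $G$ to $sT$ digits after the point. These digits are eventually periodic, so processors can produce them locally. Evaluate the resulting polynomial at $z$ exactly, totaling the positive and negative terms separately. This takes $O(1)$ operations on numbers with $O(T)$ digits, so it is flat by Proposition 2. The result $\tilde\alpha$ satisfies
$$|\tilde\alpha-\alpha|=O(b^{-sT}).$$

Liouville's inequality gives $|\alpha-a/b^{4T}|=\Omega(b^{-4dT})$ uniformly over integers $a$. Since $s>4d$, no multiple of $b^{-4T}$ lies between $\tilde\alpha$ and $\alpha$ once $T$ is at least some constant power of two $T_0$. The two numbers then share their first $4T$ digits.

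Each position $i\in[2T,4T)$ looks up digit $i+1$ in block $T$ and outputs it. Positions $i<2T_0$ output hardcoded digits. Induction on $T$ shows that every printed digit is correct. A block takes only tokens as input, and never the hidden results of another block, so one word program handles all $T$. Proposition 1 completes the proof. ∎

## 6 Conclusion

The truncation in a log-precision transformer gives attention access to modular arithmetic on every pair of positions. With it, a fixed decoder multiplies integers and prints algebraic numbers without spending any token on intermediate work. Consequently, any proof that these generation tasks require a chain of thought must use a property that this model lacks. Fixed depth, fixed width, causal masking and logarithmic precision together do not suffice. It remains open whether either theorem holds for a transformer whose output is independent of how it rounds.

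## A Word Programs in a Transformer

*Proof of Proposition 1.* Choose $w=O(\log n)$, larger than a suitable constant, so that all registers are below $2^w$. This includes the squares and sums used as keys and queries below. Let $p\ge10w$. Every new quantity is written to a fresh, initially zero coordinate of the residual stream. The embedding of a token holds the constant $1$ and, for each vocabulary item, a sign that equals $+1$ exactly for that item.

**Reading small numbers exactly.** Let $y_1,\dots,y_t$ be $O(1)$ coordinates of magnitude at most $2^{3w}u$. Project the residual stream onto
$$(y_1,-y_1,\dots,y_t,-y_t,\ 1,-1,1,-1,\ 0,\dots,0).$$
The mean is exactly zero. The sum of squares lies in $[4,4+4u)$, so it truncates to $4$. Layer-norm therefore halves every coordinate exactly, and the weights can undo this. The same holds if one pair $(1,-1)$ is replaced by $(s,-s)$ for a sign $s$.

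Hence a feedforward sublayer computes sums and truncated differences of registers exactly. An attention sublayer can likewise use registers, with signs and biases, as queries, keys and values.

**Constants.** We adapt the classical test for machine epsilon. The number $3\,\mathrm{fl}(1/3)$ is a multiple of $u/4$ in $(1-3u/4,1)$, so it truncates to $1-u/2$. For $y$ a power of two, it follows that
$$2y-\mathrm{fl}\big(6\cdot\mathrm{fl}(1/3)\,y\big)=yu.$$
The left side is one feedforward sublayer, with hidden units $y$ and $\mathrm{fl}(1/3)\,y$. Starting from $y=1$, we obtain $u,u^2,u^3,u^4$. A token indicator is $\mathrm{ReLU}(s+u)-\mathrm{ReLU}(s)$.

**Approximate division.** Let $z>0$ and $0\le y\le\sqrt u\,z$. Twice the first coordinate of $\mathsf{layer\_norm}(y,-y,z,-z,z,-z)$ is
$$\mathrm{ratio}(y,z)=(y/z)(1+O(u)).$$
For $y,z\in[2^{-w-1}u,\,2^{w+1}u]$, define
$$\mathrm{div}(y,z)=\mathrm{ratio}\Big(\mathrm{ratio}\big(u^4,\mathrm{ratio}(u^3,y)\big),\,z\Big)=(uy/z)(1+O(u)).$$
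The three quotients are approximately $u^3/y$, $uy$ and $uy/z$. Each is below $\sqrt u$, as required.

**Local instructions.** For $0\le y\le2^{3w}u$, one sublayer computes
$$\mathrm{fl}(1+y)-1=\lfloor y/u\rfloor u.$$
Adding $u/2$ first removes any error smaller than $u/4$ from an approximate register. We call this *snapping*.

- For a product, snap $\mathrm{div}\big((x+1)u,\ \mathrm{div}(u,(y+1)u)\big)$ to get $(x+1)(y+1)u$. Then subtract $(x+y+1)u$.
- For a quotient with $y\ge1$, take the floor of $\mathrm{div}((2x+1)u,\,2yu)$. The number $(2x+1)/(2y)$ has floor $\lfloor x/y\rfloor$. Its distance from the integers is at least $2^{-w-1}$, which exceeds the error $O(2^wu)$.
- Let $x\ge1$, and let $t$ be the largest power of two not exceeding $x$. The float $y=(2x+1)u$ lies strictly between $2tu$ and $4tu$. So $\mathrm{fl}(y-u^3)$ is the preceding float, and $y-\mathrm{fl}(y-u^3)=2tu^2$. Snapping $\mathrm{ratio}(2tu^2,2u)$ gives $tu$.

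**Sum instructions.** One head concatenates two residue heads with the query $(\kappa'^2u,\,2\kappa'u,\,u)$ and the key $(-u,\,\kappa u,\,-\kappa^2u)$. These last three products are exact, and they total $-u^2(\kappa-\kappa')^2$. By (1), the whole score is $-u^2$ times a natural number below $2^p$, so the final truncation does not change it. The score is zero exactly when the labels match and both residue tests pass.

Give BOS the zero key, so that it always ties for the maximum. Give BOS the value $(u,u)$, and every other position the value $(v_ju,0)$. Suppose that $t$ positions tie, and that the required sum is $\sigma$. All values are nonnegative, so the head returns $(1+\sigma)u/t$ and $u/t$, each with relative error $O(u)$. At position $0$, we add $u$ to both outputs using the BOS indicator. Applying $\mathrm{div}$, snapping, and subtracting $u$ gives $\sigma u$. ∎

## B Scheduling and Tables

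*Proof of Lemma 2.* (a) A position computes the scale $T$ of its block with one local instruction. Pad the number of rounds to a power of two $R$. Split the block into $R$ consecutive ranges of $T/R$ positions, one range per round. Each position plays $O(1)$ consecutive processors of its round, using separate registers.

The word program lists the code of the rounds in order. Every label is tagged with $T$ and the round. While a round's code is executed, positions that have no part in it use a reserved label and disabled residue tests. Small blocks do so throughout.

Earlier rounds occupy earlier positions, so a sum over their processors takes $O(1)$ sum instructions. A prefix total is a sum over the earlier positions of the same range, plus a local sum. Lookups of tokens before the block, and lookups of results from after it, also respect strict masking.

(b) Write indices and entries as fixed-length tuples over $\{0,\dots,m-1\}$. DLOGTIME-uniform $\mathsf{TC}^0$ equals first-order logic with majority quantifiers, order and BIT (Barrington et al., 1990). The predicate BIT is first-order definable from addition and multiplication (Immerman, 1999). So the relation "entry $i$ equals $z$" is defined by a fixed formula with $<$, $+$, $\times$ and majority. Let $c$ be its number of variables.

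Compute $m$ by counting the processors $j\ge1$ with $j^c\le T$. Then use one round per subformula, with one processor for each of the $m^c\le T$ assignments. Atomic formulas are local, and connectives are lookups followed by local instructions. A quantifier is a sum labeled by the other variables, followed by a comparison. A last sum, labeled by $i$, returns the unique $z$ that satisfies the formula. ∎

## C Choosing the Primes

We use the following theorem of Adleman, Pomerance and Rumely (1983). *There is a constant $c_0$ such that, for all large $x$, some squarefree $\lambda\le(\log x)^{c_0\log\log\log x}$ satisfies*
$$\prod_{r\text{ prime},\ (r-1)\mid\lambda}r>x.$$

*Proof of Lemma 4.* Logarithms here are natural. Apply the theorem with $\log x=\ell^2$. It gives $\log\lambda\le\Lambda:=c_1\log\ell\,\log\log\ell$ for a constant $c_1$. Each prime in the product is at most $\lambda+1$, so there are at least $\ell^2/\log(\lambda+1)\ge2\ell$ of them.

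We show that many of these primes are large, using Rankin's trick. For constants $A,\gamma>0$, put $\sigma=A/\log\log\ell$. The number of divisors of $\lambda$ up to $\exp(\gamma\Lambda)$ is at most
$$\exp(\sigma\gamma\Lambda)\sum_{d\mid\lambda}d^{-\sigma}\le\ell^{A\gamma c_1}\exp\Big(\sum_{t\mid\lambda,\ t\text{ prime}}t^{-\sigma}\Big).$$
The primes $t\le\sqrt{\log\ell}$ contribute at most $\sqrt{\log\ell}$ to the last sum. There are at most $2c_1\log\ell$ larger prime factors, and each contributes at most $\exp(-A/2)$. The count is therefore at most
$$\ell^{\,A\gamma c_1+2c_1\exp(-A/2)+o(1)}.$$
Choosing $A$ large and then $\gamma$ small makes this at most $\ell$.

So at least $\ell$ of the primes $r$ exceed $\exp(\gamma\Lambda)\ge\max(\lambda^\gamma,3)$. Multiply the primes in decreasing order, and stop when the product $N=r_1\cdots r_D$ first reaches $m$. Only large primes are used, so
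$$\lambda^{\gamma D}\le N<m(\lambda+1)\le m^2.$$
Take $C=\lceil2/\gamma\rceil$.

To obtain a uniform table, use the least $\lambda$ for which this greedy rule reaches $m$ with $\lambda^D\le m^C$. It is no larger than the $\lambda$ above. A prime is selected exactly when the product of the larger eligible primes is below $m$, which is a uniform $\mathsf{TC}^0$ condition. Finally, $D$ is at most the number of divisors of $\lambda$, and $\lambda\to\infty$ with $m$, so $D<\lambda$. ∎
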